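# Energy-Constrained Dynamic Flows with One Battery or with Uniform Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum energy-constrained dynamic flow problem (ECDF) asks how much data can be sent through a network before a deadline if the nodes run on batteries. Fekete, Hall, Köhler and Kröller conjectured that its fractional version is solvable in polynomial time for uniform transit times, and asked whether it belongs to NP. We show that, with all numbers encoded in binary, the problem is PSPACE-complete under polynomial-time Turing reductions, even if every transit time is 1. For arbitrary transit times it is PSPACE-complete even if only one node has a finite battery; without that battery it is the polynomial problem of Ford and Fulkerson. Both results hold in the simplest energy model, in which a battery bounds the total flow through its node. In that model the two restrictions together make the problem easy: for one battery and uniform transit times we compute the optimal value in polynomial time. As a consequence of the hardness proof, minimum-cost flows over time are PSPACE-hard to optimize even if only one arc has nonzero cost, or only one arc has nonzero transit time.

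## 1 Introduction

**Batteries and Our Results:** Ford and Fulkerson [8] showed that a maximum flow over time can be obtained from one static flow computation, however long the time horizon is. In a sensor network there is a further restriction, because a node stops forwarding data when its battery is empty. Fekete, Hall, Köhler and Kröller [5] introduced the resulting problem ECDF and proved it NP-hard for arbitrary transit times. The case that models wireless networks is 1-ECDF, in which every hop takes one round. For this case they gave centralized and distributed approximation schemes.

They left two questions open. The first is the complexity of fractional 1-ECDF. They conjectured a polynomial algorithm, and suggested that in a network with $n$ nodes an optimal flow need only change during the first and last $n$ rounds. (The conclusion of [5] says "arbitrary" transit times at this point, but its introduction and the suggested approach concern uniform ones.) The second question is whether optimal flows have short encodings, and whether ECDF or 1-ECDF is in NP.

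We answer both. Throughout, flows are fractional, numbers are encoded in binary, and hardness refers to polynomial-time Turing reductions.

- ECDF is in PSPACE, for every energy model of [5] (Theorem 3).
- 1-ECDF is PSPACE-complete, and so is ECDF with a single finite battery (Theorem 4). Both results hold in the trivial energy model.
- Neither problem is in NP, and optimal flows have no efficiently checkable encoding of polynomial size, unless the polynomial hierarchy collapses (Corollary 1).
- The suggested structure of optimal flows fails on a network with seven nodes (Theorem 2).
- For one battery in the trivial model there is a min-max formula (Theorem 5). If the transit times are also uniform, it gives the optimal value in polynomial time (Theorem 6).

The two hardness results have a common source. Take exponentially many copies of one transportation problem, and join each copy to the next by a single edge. A copy then passes just one flow value and one price to its successor. We show that these two numbers can serve as the clock and the memory of a polynomial-space computation (Theorem 1). The joining edge can be read as one extra hop. By a symmetry between time and profit, it can also be read as one battery.

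Section 2 fixes the model and Section 3 contains the simulation. Section 4 derives the complexity of ECDF, Section 5 gives the algorithm, and Section 6 treats minimum-cost flows.

**Flows over time:** Klinz and Woeginger [13] proved that minimum-cost flows over time are weakly NP-hard. Kamiyama [11] recently proved PP-hardness, even for a fixed graph; this is the strongest earlier lower bound that we know. Both reductions use large transit times and large costs on several arcs. They therefore apply neither to uniform transit times nor to a single battery.

On the positive side, Fleischer and Skutella [7] gave an approximation scheme and showed that waiting at intermediate nodes never lowers the cost. Orlin [15] solved the average-cost problem with an infinite horizon. Schlöter and Weismantel [16] showed that minimum-cost maximum flows over time have a repeated structure once the horizon exceeds a bound that depends on the numerical data.

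**Wireless sensor networks:** Most work on battery constraints concerns static flows, as in maximum lifetime routing [14]. The fractional static problem is a linear program of polynomial size, and Bodlaender et al. [3] showed that its integral version is strongly NP-hard. Our hardness results need no integrality.

**Techniques:** Our construction draws on several known ideas. The counter in Lemma 3 is in the spirit of Zadeh's networks [18], which Disser and Skutella [4] turned into hardness proofs. Geometric weights that make a flow problem evaluate a circuit go back to Goldschlager, Shaw and Staples [9]. Computing and then uncomputing subformulas in few registers is due to Ben-Or and Cleve [2]. Kawamura [12] stored the levels of a quantified formula in different digits of one number to obtain PSPACE-hard differential equations.

## 2 Problem and Definitions

We use the model of [5]. An instance has an undirected graph $G=(V,E)$ with $n$ nodes, a source $s$, a sink $t$ and a horizon $T$. Every edge has an integer bandwidth $u_e>0$ and an integer transit time $\tau_e\ge0$.

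A *dynamic flow* $f$ assigns an amount $f_P(\theta)\ge 0$ to every simple $s$-$t$-path $P$ and every starting round $\theta\in\{0,\dots,T-\tau(P)\}$. Flow does not wait. In each round, at most $u_e$ units may enter edge $e$, counting both directions together. We write $|f|$ for the total amount sent. We write $\ell_a(f)$ for the total amount that uses the directed edge, or *arc*, $a$, and $\ell_v(f)$ for the total amount that node $v$ sends.

Each node has a battery $C_v\in\mathbb Q_{\ge0}\cup\{\infty\}$. The energy it spends is a given nonnegative rational combination of the totals $\ell_a(f)$ on its incident arcs, and must not exceed $C_v$. In the *trivial model* this constraint is $\ell_v(f)\le C_v$.

**ECDF problem definition:** *Let $\mathrm{val}(C)$ be the largest value of a dynamic flow that obeys all batteries. Given a rational number $D$, decide whether $\mathrm{val}(C)\ge D$.* In 1-ECDF, all transit times are 1.

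A *relaxed flow* may wait at nodes, may follow arbitrary walks, and may use the full bandwidth in both directions at once. It is an ordinary static flow in the time-expanded network with holdover arcs.

**Lemma 1.** *For $R\ge0$ and arc costs $c_a\ge0$, the maximum of $R|f|-\sum_a c_a\ell_a(f)$ is the same over dynamic flows and over relaxed flows.*

*Proof.* Raise all arc costs by an $\varepsilon>0$ so small that every optimal relaxed flow for the new costs is optimal for the old ones. By [7], for nonnegative costs a minimum-cost flow over time of given value and horizon can be chosen without waiting at intermediate nodes. Take such an optimum and decompose it into paths of the time-expanded network.

If one path visited a node twice, waiting there would be cheaper. If two paths entered an edge from opposite ends in the same round, it would be cheaper for both to wait and exchange their continuations. So the optimum is a dynamic flow. □

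## 3 Simulating Polynomial Space by a Transportation Problem

Consider a bipartite graph with positive integer vertex capacities $u_i$ and two positive integer vectors $r,w$ on its edges. Each vertex $i$ has *slots* $(i,1),(i,2),\dots$, each of capacity $u_i$. An edge $e=ij$ provides $r_e$ *routes*, which join $(i,a)$ to $(j,b)$ for all $a,b\ge1$ with $a+b=r_e+1$. A unit on one of these routes earns $w_e$. Let $\mathrm{opt}(r,w)$ be the largest total profit that respects the slot capacities. This is a transportation problem, so it has integral primal and dual optima.

The problem CHAIN is to compute $\mathrm{opt}(r,w)$ when $r_e=N$ for all edges except one edge $e^*$, which has $r_{e^*}=N-1$. Assign the left slots numbered $k$ and the right slots numbered $N+1-k$ to *period* $k$. Then there are $N$ identical periods. Every edge stays within its period, except that $e^*$ leads from period $k$ to period $k+1$.

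We prove that CHAIN is PSPACE-hard by working with its dual.

### 3.1 Convex functions that read tables

Write $z^+=\max(z,0)$. A *hinge system* is a sum of terms
$$u_h\,(\pi_{i(h)}-\pi_{j(h)}-c_h)^+,$$
where $i(h)\ne j(h)$, $c_h\in\mathbb Z$ and $u_h\in\frac12\mathbb Z_{>0}$. Two of its variables, $\pi_0$ and $\pi_1$, are *terminals*. Its *profile* $F(x)$ is the minimum of the sum subject to $\pi_1-\pi_0=x$.

Profiles are convex and nonnegative. They are closed under sums and integer translations, and they include $u(x-c)^+$ and $u(c-x)^+$. To construct a profile means to construct a hinge system for it.

A *min-max program* starts from the two variables $0$ and $x$. Each *gate* $g$ defines a new variable $z_g$ as $\min(a_g,b_g)$ or $\max(a_g,b_g)$. Here each argument is an earlier variable plus an integer constant.

**Lemma 2.** *Give the gates weights $\mu_g\in\frac12\mathbb Z_{>0}$, such that the gates depending directly or indirectly on $g$ have total weight at most $2\mu_g$. Then $\sum_g\mu_g|a_g-b_g|$, as a function of $x$, is the profile of a system with four hinges per gate.*

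*Proof.* For a max-gate use
$$\mu_g\big[(z_g-a_g)^++(z_g-b_g)^++3(a_g-z_g)^++3(b_g-z_g)^+\big].$$
This is at least $\mu_g|a_g-b_g|+2\mu_g|z_g-\max(a_g,b_g)|$, with equality at $z_g=\max(a_g,b_g)$. For a min-gate, move the factors 3 to the first two terms.

Minimize over the variables in reverse order. By induction, the gates after $g$ contribute $\sum_{h>g}\mu_h|a_h-b_h|$, evaluated by the program from arbitrary values of the variables up to $z_g$. Each $a_h$ and $b_h$ is nondecreasing and 1-Lipschitz in $z_g$. Hence $a_h-b_h$ is 1-Lipschitz in $z_g$, and it is constant unless $h$ depends on $g$. The whole contribution is therefore $2\mu_g$-Lipschitz in $z_g$. So it is optimal to give $z_g$ the value that its gate prescribes. □

The next lemma divides the real line into exponentially many windows. Within each window, a circuit may choose the shape of the profile, apart from a constant and a linear term.

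**Lemma 3.** *Let $H$ be a positive multiple of 8 and let $m\ge1$. Suppose a Boolean circuit maps each $k\in\{0,\dots,2^m-1\}$ to integers $A_l(k)\ge0$ and $B_l(k)\in[0,H]$, for $l=1,2,3$. In polynomial time one can construct a profile $F$ and a positive multiple $M$ of 4 such that*
$$F(4Hk+\xi)=c_k+Mk\,\xi+\sum_{l}A_l(k)\,|\xi-B_l(k)|\tag{1}$$
*for all $k$ and all real $\xi\in[0,H]$. The constants $c_k$ are multiples of 4.*

*Proof.* We build a min-max program with four groups of gates and follow it on the window $x=4Hk+\xi$. Let $\kappa=2k+1$ have binary digits $\kappa_m\dots\kappa_0$, and put $\kappa_{m+1}=1$.

*Counter gates.* Start with $p_{m+1}=0$ and $q_{m+1}=x+2H$. For $j=m,\dots,0$ put
$$a_j=p_{j+1}+2^jH,\quad b_j=q_{j+1}-2^jH,\quad p_j=\min(a_j,b_j),\quad q_j=\max(a_j,b_j).$$
Then $p_j+q_j=x+2H=2H\kappa+\xi$. The difference $d_j=q_j-p_j$ satisfies $d_j=|d_{j+1}-2^{j+1}H|$. By induction, for $j\le m$ it is the distance from $x+2H$ to the nearest odd multiple of $2^{j+1}H$. This has the following consequences on the window.

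- The slopes of $d_j$, $q_j$ and $p_j$ are $2\kappa_j-1$, $\kappa_j$ and $1-\kappa_j$, respectively.
- We have $d_0=\xi$. So $p_0=\kappa H$ is constant and $q_0=p_0+\xi$.
- For $j\ge1$ we have $d_j\ge2H-\xi$. So $p_j\le p_0$ and $q_j\ge p_0+H$.
- For $j\ge1$ we have $b_j>a_j$ exactly if $d_j$ and $d_{j+1}$ have the same slope, that is, if $\kappa_j=\kappa_{j+1}$.

*Clamp gates.* For $j=1,\dots,m$ and $z\in\{a_j,b_j\}$, form $z'=\max(z,p_0)$ and $z''=\min(z',p_0+H)$. Read $p_0$ as false and $p_0+H$ as true. The variables $z''$ then give the bits $[\kappa_j=\kappa_{j+1}]$ and their negations. These bits determine $k$.

*Logic gates.* On these two values, min and max act as AND and OR. By computing every Boolean value together with its negation, we recover $k$ and simulate the given circuit. This yields all bits of $A_l(k)$ and $B_l(k)$.

To convert the bits $\sigma_i$ of $B_l(k)$ into a number, start with $z=p_0$ and apply $z\leftarrow\min(z+2^i,\max(z,\sigma_i))$ for each $i$. This adds $2^i$ exactly if $\sigma_i$ is true, and ends with $z=p_0+B_l(k)$. Then, for each bit $\sigma$ of $A_l(k)$, with negation $\bar\sigma$, form $z^{\uparrow}=\max(z,\bar\sigma)$ and $z^{\downarrow}=\min(z,\sigma)$. The arguments of all logic gates are constant on the window.

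*Output gates.* If $\sigma$ is the bit of $A_l(k)$ with place value $2^i$, add the gates $\max(q_0,z^{\uparrow})$ and $\max(q_0,z^{\downarrow})$, each with weight $2^{i-1}$. In the sum of Lemma 2 they contribute $2^i|\xi-B_l(k)|$ if $\sigma$ is true, and $2^{i-1}H$ otherwise.

*Weights.* In reverse order, give each logic gate a multiple of 4 that is at least the total weight assigned so far. Let $\nu$ be a multiple of 4 that is at least the resulting total, and give the clamp gates of index $j$ weight $2^j\nu$. Let $\mu$ be a multiple of 4 that is at least the new total, and give the two counter gates of index $j$ weight $2^j\mu$. All weights have polynomially many bits.

The hypothesis of Lemma 2 holds. For a counter gate of index $j$, the dependent gates weigh at most $2(2^j-1)\mu+\mu$. For a clamp gate of index $j$, they weigh at most $2^j\nu+\nu$. For the other gates it is immediate.

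It remains to add up the slopes. The two clamp gates that treat $q_j$ each contribute slope $2^j\nu\kappa_j$. Those that treat $p_j$ contribute $2^j\nu(\kappa_j-1)$ and $0$. So the counter and clamp gates together contribute an affine function of slope
$$\sum_{j=0}^m2^{j+1}\mu(2\kappa_j-1)+\sum_{j=1}^m2^j\nu(3\kappa_j-1)=Mk-M',$$
where $M=8\mu+6\nu$ and $M'=(2\mu+\nu)(2^{m+1}-2)-2\mu>0$. Adding $M'x^+$ gives (1).

At $\xi=0$ all variables are integers. The numbers $M'$ and $H/2$, and all weights of non-output gates, are multiples of 4. Hence so is $c_k$. □

### 3.2 A machine with two registers

Consider the recurrence that starts with $\xi_1=\eta_0=0$ and continues, for $k=1,\dots,N-1$, with
$$\eta_k=\eta_{k-1}+\beta_k\,\mathrm{sgn}(\xi_k-\gamma_k),\qquad \xi_{k+1}=\xi_k+\beta'_k\,\mathrm{sgn}(\eta_k-\gamma'_k).\tag{2}$$
We require $\beta_k,\beta_k'\ge0$. Each register is thus updated by a nondecreasing function of the other, which is what convexity will allow.

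**Lemma 4.** *Given a quantified Boolean formula, one can compute in polynomial time an integer $N$, a multiple $S$ of 8, and a circuit that maps $k$ to integers $\beta_k,\beta'_k\in[0,S)$ and $\gamma_k,\gamma_k'\in[-S,S]$, with the following properties.*

1. *All $|\xi_k|$ and $|\eta_k|$ are less than $S$, all $\xi_k$ are multiples of 4, and $\xi_N=0$.*
2. *Modulo 4, the sum $\sum_{k<N}\beta_k|\xi_k-\gamma_k|$ is $3$ if the formula is true and $1$ if it is false.*

*Proof.* Let the formula be in prenex form with $\lambda\ge1$ variables, and put $S=4^{\lambda+2}$. For an assignment $\sigma$ to the first $i$ variables, let $\chi(\sigma)=\pm1$ be the truth value of the remaining formula. Let $R_i$ denote the register $\eta$ for even $i$ and the register $\xi$ for odd $i$. An instruction of level $i$ is
$$R_i\leftarrow R_i+4^i\,\mathrm{sgn}(R_{i+1}-\gamma).$$
It is one step of (2), with the other two parameters set to zero.

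For $\epsilon=\pm1$ we define a sequence of instructions $\mathrm{Add}(\sigma,\epsilon)$. If both registers have absolute value at most $3\cdot4^i$ on entry, it adds $4^i\epsilon\chi(\sigma)$ to $R_i$ and restores the other register.

For $i=\lambda$, use one instruction with $\gamma=-\epsilon\chi(\sigma)S$. For $i<\lambda$, the number $\epsilon\chi(\sigma)$ is the minimum or the maximum of $\epsilon\chi(\sigma0)$ and $\epsilon\chi(\sigma1)$. Which one it is depends only on $\epsilon$ and the next quantifier. Proceed as follows.

- Run $\mathrm{Add}(\sigma0,\epsilon)$ and $\mathrm{Add}(\sigma1,\epsilon)$.
- Execute one instruction of level $i$, with $\gamma=4^{i+1}$ for a minimum and $\gamma=-4^{i+1}$ for a maximum.
- Run $\mathrm{Add}(\sigma0,-\epsilon)$ and $\mathrm{Add}(\sigma1,-\epsilon)$.

Each recursive call starts with registers of absolute value at most $3\cdot4^i+2\cdot4^{i+1}<3\cdot4^{i+1}$, as required. At the middle instruction, $R_{i+1}$ is within $3\cdot4^i$ of $4^{i+1}\epsilon(\chi(\sigma0)+\chi(\sigma1))$. So the sign in that instruction is $\epsilon\chi(\sigma)$. The registers never exceed $4^{\lambda+1}$ in absolute value.

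The program is $\mathrm{Add}(\emptyset,1)$, and it has $N-1=(4^{\lambda+1}-1)/3$ instructions. Its $k$-th instruction is found in polynomial time by descending the recursion, which gives the circuit. Property 1 follows, since only odd levels write to $\xi$.

There is one instruction of level 0. It has $\beta_k=1$, $\gamma_k=\pm4$ and $\xi_k\in\{-8,0,8\}$. Increase this $\gamma_k$ by 1, which does not change the run. Then $|\xi_k-\gamma_k|\equiv-\chi(\emptyset)\pmod 4$. All other $\beta_k$ are multiples of 4, which proves property 2. □

### 3.3 The run as an optimal solution

We now turn (2) into the optimality conditions of a convex problem. The leading digits of the $k$-th variable will hold the clock $k$, and the trailing digits will hold the register. We write $\partial$ for the subdifferential.

**Lemma 5.** *Given a quantified Boolean formula, one can construct in polynomial time two profiles $\Phi,\Psi$ and positive integers $N,Y$ with the following property. There are numbers $x_1,\dots,x_N$ and $y_0,\dots,y_N\in[-Y,0]$ with $y_0=y_N=0$ such that*
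$$y_k-y_{k-1}\in\partial\Phi(x_k)\quad(1\le k\le N),\qquad y_k\in\partial\Psi(x_{k+1}-x_k)\quad(1\le k<N).\tag{3}$$
*Moreover, $E^*=\sum_{k\le N}\Phi(x_k)+\sum_{k<N}\Psi(x_{k+1}-x_k)$ is an integer that is $3$ modulo 4 if the formula is true, and $1$ modulo 4 otherwise.*

*Proof.* Take the program of Lemma 4 and put $\beta_N=\gamma_N=0$. Let
$$H=8SN^2,\qquad P_k=S+4Sk(k-1),\qquad x_k=4Hk+P_k+\xi_k .$$
Since $\xi_1=\xi_N=0$, we know $x_1$ and $x_N$ without running the program. In the two applications of Lemma 3 below, unused table entries are zero.

First apply Lemma 3 with width $H$ and the single term $\beta_k|\xi-P_k-\gamma_k|$. This gives $F_1$ and $M_1$. The point $x_k$ lies in the interior of window $k$, so
$$M_1k+\beta_k\,\mathrm{sgn}(\xi_k-\gamma_k)\in\partial F_1(x_k).\tag{4}$$

Next apply Lemma 3 with width $2S$ and, in the local variable $\zeta$, the three terms
$$S|\zeta-S-\beta'_k|+S|\zeta-S+\beta_k'|+\Big(M_1\tbinom{k+1}2+S+\gamma'_k\Big)|\zeta| .$$
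This gives $F_2$ and $M_2$. For $k<N$ put $\zeta_k=S+\xi_{k+1}-\xi_k$, which lies in $(0,2S)$. Then
$$x_{k+1}-x_k-4H+S=8Sk+\zeta_k .$$
At $\zeta=S+\beta'_k$, the subdifferential of the sum of the first two terms contains $[0,2S]$. At $\zeta=S-\beta'_k$ it contains $[-2S,0]$. By (2) it therefore contains $\eta_k-\gamma'_k$ at $\zeta_k$. Hence
$$M_2k+M_1\tbinom{k+1}2+S+\eta_k\in\partial F_2(8Sk+\zeta_k).\tag{5}$$

Now put $Y=M_2N+M_1N^2+2S$ and define
$$\begin{aligned}
\Phi(x)&=F_1(x)+M_2x^++Y(x_1-x)^++Y(x-x_N)^+,\\
\Psi(v)&=F_2(v-4H+S)+Y(8H-v)^+,\\
y_k&=M_2k+M_1\tbinom{k+1}2+S+\eta_k-Y\qquad(1\le k<N).
\end{aligned}$$
Then $y_k\in[-Y,0]$. Since $x_{k+1}-x_k<8H$, the second condition of (3) follows from (5).

For $1<k<N$ we have $y_k-y_{k-1}=M_2+M_1k+\eta_k-\eta_{k-1}$. So the first condition follows from (2) and (4). At the two ends, $y_k-y_{k-1}$ differs from the sum of $M_2$ and the subgradient (4) by

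- $S-Y\in[-Y,0]$ for $k=1$, and
- $Y-M_2N-M_1\binom{N+1}2-S-\eta_{N-1}\in[0,Y]$ for $k=N$.

The last two terms of $\Phi$ supply these differences.

Finally, the numbers $M_1,M_2,Y,S$, the $\zeta_k$, and the constants in (1) are multiples of 4. The last two terms of $\Phi$ vanish at every $x_k$. Hence $E^*\equiv\sum_k\beta_k|\xi_k-\gamma_k|\pmod4$, and Lemma 4 applies. □

**Theorem 1.** *CHAIN is PSPACE-hard.*

*Proof.* We reduce from the evaluation of quantified Boolean formulas [17], starting with Lemma 5. A *block* consists of the hinge system of $\Phi$ on terminals $o,p$ and the hinge system of $\Psi$ on terminals $p,q$. Take $N$ copies of the block that share the variable $\pi_o=0$. For $k<N$, add the hinge $Y(\pi_q^k-\pi_p^{k+1})^+$. Call the sum of all these hinges $\mathcal E(\pi)$.

We claim that
$$\min\mathcal E=E^*+\min\Psi.\tag{6}$$
The right-hand side is attained by taking $\pi_p^k=x_k$ for all $k$ and $\pi^k_q=x_{k+1}$ for $k<N$, and choosing all other variables optimally.

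For the lower bound, let $\delta_k=\pi_p^k-x_k$. Since $-y_k\in[0,Y]$, the $k$-th added hinge is at least $-y_k(\pi_q^k-\pi_p^{k+1})$. Together with (3), this gives
$$\mathcal E(\pi)\ge E^*+\min\Psi+\sum_{k\le N}(y_k-y_{k-1})\delta_k+\sum_{k<N}y_k(\delta_{k+1}-\delta_k).$$
The two sums cancel, which proves (6).

Let $n_0$ be the number of variables in a block, let $c=\max_h|c_h|$, and put $Z=(Nn_0+1)c+1$. Some minimizer of $\mathcal E$ has all $|\pi_i^k|\le Z$. Indeed, any gap larger than $c$ between consecutive values can be shrunk to $c$ without increasing a hinge.

We now define the CHAIN instance.

- The left vertices are the hinges $h$ of one block, and one more hinge $h^*$ with $i(h^*)=q$, $j(h^*)=p$, $c_{h^*}=0$ and $u_{h^*}=Y$. Vertex $h$ has capacity $u_h$.
- The right vertices are the variables of one block. A vertex $i\neq o$ has capacity $u_i=\sum_{h:\,i(h)=i}u_h$. Vertex $o$ has capacity $\sum_hu_h$, so its constraints are redundant and we omit them.
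- Vertex $h$ is joined to $i(h)$ with profit $2Z$, and to $j(h)$ with profit $2Z-c_h$. Profits of edges at $o$ are lowered by $Z$. The special edge $e^*$ joins $h^*$ to $p$.

Write the dual variable of a right vertex $i\ne o$ in period $k$ as $Z+\pi_i^k$, and ignore nonnegativity for the moment. The smallest feasible dual variable of $h$ in period $k$ is then
$$Z-\pi^k_{i(h)}+\big(\pi^k_{i(h)}-\pi^{k}_{j(h)}-c_h\big)^+ .$$
For $h^*$, the variable $\pi^k_{j(h)}$ is replaced by $\pi_p^{k+1}$, and the last term is absent if $k=N$.

The terms that are linear in $\pi$ cancel in the dual objective, which becomes
$$\mathcal E(\pi)+NZ\Big(\sum_hu_h+\sum_{i\ne o}u_i\Big).$$
At the bounded minimizer found above, all dual variables are nonnegative. So the optimal profit equals $\min\mathcal E$ plus a known number.

We obtain $\min\Psi$ from a linear program of polynomial size. By (6), the optimal profit then reveals $E^*$ modulo 4. To make all capacities positive integers, double them and delete the vertices of capacity zero. Vertex $p$ remains, because of the hinge $M_2x^+$. □

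## 4 Variants and Complexities

We begin with a small example. It shows how a battery can make an optimal flow change for a very long time.

**Theorem 2.** *For every $U\geq 1$ and $T\ge U+4$, there is a 1-ECDF instance with seven nodes, one finite battery and bandwidths at most $U+1$, whose unique optimal flow sends $U+1$ different amounts along one path.*

*Proof.* Take an edge $sa$ of bandwidth $U+1$ and an edge $bt$ of bandwidth $U$. Join $a$ to $b$ by a path of two edges and a path of three edges, all of bandwidth $U+1$. The inner node of the short path has battery $U(U+1)/2$, in the trivial model.

Let $f_k$ and $g_k$ be the amounts that start in round $k$ on the short and the long $s$-$t$-path, with $g_{-1}=0$. The bandwidths require $f_k+g_k\le U+1$ and $f_k+g_{k-1}\le U$. The value is at most $U(T-3)$, with equality exactly if the second constraint is tight for $k=0,\dots,T-4$.

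In that case $g_k\le g_{k-1}+1$, so $f_k\ge (U-k)^+$. These lower bounds add up to the battery, which forces $f_k=(U-k)^+$. This solution is feasible. □

**Theorem 3.** *ECDF is in PSPACE. The optimal value has polynomial encoding length.*

*Proof.* By linear programming duality,
$$\mathrm{val}(C)=\min_{\mu\ge0}\Big(\sum_v\mu_vC_v+\max_f\big(|f|-\textstyle\sum_ac_a(\mu)\ell_a(f)\big)\Big).$$
Here $v$ ranges over the nodes with finite batteries, and each $c_a(\mu)\ge0$ is linear in $\mu$. By Lemma 1, we may let $f$ range over relaxed flows.

The inner maximum is attained by an integral flow, for which $|f|$ and all $\ell_a(f)$ have polynomially many bits. So the outer problem is a linear program with at most $n+1$ variables whose coefficients have polynomial length. It has an optimal solution of polynomial length, and we enumerate all candidates $\mu$.

For fixed $\mu$, scaling turns the inner problem into a minimum-cost circulation problem whose size, capacities and costs are at most exponential. Split its arcs into parallel unit arcs, and make a left and a right copy of each. Join the left copy of $a$ to its own right copy with weight 0. Join it also to the right copy of every arc that leaves the head of $a$, with the cost of $a$ as weight. Perfect matchings of this graph describe the integral circulations, and every entry of its weight matrix is computable in polynomial time.

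Fenner, Gurjar and Thierauf [6] solve bipartite perfect matching on $\nu$ vertices by uniform circuits of quasi-polynomial size and depth $O(\log^2\nu)$. The same holds for minimum-weight perfect matching with polynomially bounded weights, by appending their isolating weights as lower-order digits. Such circuits can be evaluated in space polylogarithmic in $\nu$, which is polynomial in our input. □

It follows by binary search that deciding ECDF and computing $\mathrm{val}(C)$ are polynomially equivalent. For the lower bounds we need one more observation, namely that time and profit can be exchanged.

**Lemma 6.** $\mathrm{opt}(r,w)=\mathrm{opt}(w,r)$.

*Proof.* By duality, $\mathrm{opt}(r,w)$ is the minimum of $\sum_iu_i\sum_a\alpha_i(a)$ over nonnegative integers $\alpha_i(a)$ such that
$$\alpha_i(a)+\alpha_j(b)\ge w_e\qquad\text{for all } e=ij\text{ and } a+b=r_e+1 .$$
Given such a solution, put $\alpha_i'(a')=|\{a:\alpha_i(a)\ge a'\}|$ for $a'\ge1$. This preserves the objective value.

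Let $a'+b'=w_e+1$. Each of the $r_e$ pairs $(a,b)$ satisfies $\alpha_i(a)\ge a'$ or $\alpha_j(b)\ge b'$, since otherwise $\alpha_i(a)+\alpha_j(b)\le w_e-1$. Hence $\alpha'_i(a')+\alpha'_j(b')\ge r_e$. This proves $\mathrm{opt}(w,r)\le\mathrm{opt}(r,w)$, and the reverse inequality is symmetric. □

**Theorem 4.** *In the trivial energy model, ECDF is PSPACE-complete under polynomial-time Turing reductions in each of the following cases:*

*(a) all transit times are 1;*

*(b) only one node has a finite battery.*

*Proof.* Membership is Theorem 3. For hardness, fix a network and a set of nodes that carry finite batteries. We first show that an ECDF oracle lets us approximate
$$\max_f\Big(R|f|-\sum_vc_v\ell_v(f)\Big)\tag{7}$$
to any precision, for $R>0$ and costs $c_v\ge0$ on these nodes.

Let $\Gamma\geq 1$ bound the value of every dynamic flow. Consider the set of all $(D,C)$ with $-1\le D\le\mathrm{val}(C)$ and $0\le C_v\le\Gamma$. It is convex and bounded, it contains a known ball of radius $1/2$, and the oracle decides membership in it. The maximum of $RD-\sum_v c_vC_v$ over this set is (7). For a convex body with known inner and outer balls, weak optimization reduces to membership in polynomial time [10, Section 4.3]. In both cases below (7) is an integer, so we obtain it exactly.

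Now take a CHAIN instance, and let $W=\max_ew_e$. Join $s$ to every left vertex $i$, and every right vertex $j$ to $t$, by edges of transit time 1 and bandwidth $u_i$ and $u_j$, respectively. Replace each edge $e=ij$ by a path of bandwidth $u_i$, which we call a *link*. A simple $s$-$t$-path contains either one link, in which case we call it *direct*, or at least three links.

Suppose link $e$ has total transit time $T-1-\rho_e$. Then its direct path can be started in the rounds $\theta=0,\dots,\rho_e-1$. Put $a=\theta+1$ and $b=\rho_e-\theta$. The path enters $si$ in round $a-1$ and enters $jt$ in round $T-b$. So the dynamic flows on direct paths are exactly the feasible solutions of the transportation problem $\mathrm{opt}(\rho,\cdot)$.

(a) Let $T=N+3$. Link $e^*$ has three edges and every other link has two, all of transit time 1. Thus $\rho=r$. Put a battery on one inner node of every link $e$, with cost $2W-w_e$, and let $R=2W$. In (7), a unit on the direct path of $e$ earns $w_e$. A unit on any other path earns at most $2W-3W<0$. So (7) equals $\mathrm{opt}(r,w)$.

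(b) Let $T=2W+3$. Link $e$ has two edges of total transit time $T-1-w_e\ge W+2$. Thus $\rho=w$, and only direct paths meet the deadline. The only finite battery is on the inner node of link $e^*$ and has cost 1. Let $R=N$. A unit on the direct path of $e$ now earns $r_e$. So (7) equals $\mathrm{opt}(w,r)$, which is $\mathrm{opt}(r,w)$ by Lemma 6.

In both cases, Theorem 1 completes the proof. □

**Corollary 1.** *The following holds in both cases of Theorem 4.*

1. *Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, the problem is not in NP. In particular, there is then no encoding scheme in which every instance has an optimal flow of polynomial length and in which feasibility and value can be checked in polynomial time.*
2. *Unless $\mathrm P=\mathrm{PSPACE}$, the optimal value cannot be approximated within a factor $1-\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

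*Proof.* Part 1 is immediate from Theorem 4. For part 2, the value has polynomial encoding length, so an approximation with exponentially small $\varepsilon$ determines it. □

## 5 An Algorithm for 1-ECDF with One Battery

In this section the energy model is trivial and only node $v$ has a finite battery. Let $D_{\max}$ be the maximum value of a dynamic flow without the battery. By Lemma 1 and [8], it can be computed in polynomial time. If $v\in\{s,t\}$, the optimal value follows from it directly, so assume that $v\notin\{s,t\}$.

Replace every edge by two opposite arcs. Split $v$ into a node $v^-$ that receives its incoming arcs and a node $v^+$ that emits its outgoing arcs. For $0\le x,y\le T+1$, define
$$h(x,y)=\min\Big\{\sum_{ij}u_{ij}(z_j-z_i-\tau_{ij})^+ :\ z_s=0,\ z_t=T+1,\ z_{v^-}\ge x,\ z_{v^+}\le y\Big\},\tag{8}$$
where the sum is over all arcs. This is the capacity of a minimum cut over time when $v$ acts as a sink before round $x$ and as a source from round $y$ on.

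The function $h$ is convex and computable in polynomial time. For integers $x,y$, the minimum is attained by an integer vector with entries in $[0,T+1]$.

**Theorem 5.** *Let the transit times be arbitrary and let $0\le D\le D_{\max}$. The smallest battery at $v$ that admits a flow of value $D$ is*
$$\max\Big\{0,\ \max\sum_{k=1}^K\big(D-h(x_{k-1},x_k)\big)\Big\},$$
*where the inner maximum is over all $K\geq 1$ and all integers $0=x_0<x_1<\dots<x_K=T+1$.*

*Proof.* Join $v^-$ to $v^+$ by an uncapacitated arc of transit time 0 and cost 1. By Lemma 1, the smallest battery is the minimum cost of a flow of value $D$ in the time-expanded network. This is a convex function of $D$ with nonnegative integer slopes. It therefore equals
$$\max\Big\{0,\ \sup_{K\ge1}\big(KD-\Lambda(K)\big)\Big\},\qquad\text{where }\Lambda(K)=\max_f\big(K|f|-\ell_v(f)\big)$$
and $K$ ranges over the integers.

By duality, $\Lambda(K)$ is the minimum of
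$$\sum_{ij}\sum_{\theta=0}^{T-\tau_{ij}}u_{ij}\big(p_j(\theta+\tau_{ij})-p_i(\theta)\big)^+$$
over potentials $p_i(\theta)\in\{0,\dots,K\}$, $0\le\theta\le T$. They must be nonincreasing in $\theta$ and satisfy $p_s=0$, $p_t=K$ and $p_{v^+}\le p_{v^-}+1$.

Given such potentials, put $z_i^k=|\{\theta:p_i(\theta)>K-k\}|$ for $k=1,\dots,K$. The objective equals the sum of the objectives (8) of $z^1,\dots,z^K$, and we have $z^k_{v^+}\le z^{k+1}_{v^-}$. Put $x_0=0$, $x_K=T+1$ and $x_k=z_{v^-}^{k+1}$ for $0<k<K$. This sequence is nondecreasing, and $z^k$ is feasible for $h(x_{k-1},x_k)$.

Conversely, take any nondecreasing integer sequence from $0$ to $T+1$, with minimizers $z^k$ for $h(x_{k-1},x_k)$. The potentials $p_i(\theta)=|\{k:\theta<z_i^k\}|$ are feasible, and their objective is at most $\sum_kh(x_{k-1},x_k)$. So $\Lambda(K)$ is the minimum of this sum over nondecreasing sequences.

Finally, a vector with $z_{v^+}\le z_{v^-}$ is a cut over time for the network without the battery. Hence $h(x,x)\ge D_{\max}\ge D$, and repeated points can be dropped from the sequence. □

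Thus one battery leads to a shortest path problem on the points $0,\dots,T+1$, with an arc of length $h(x,y)-D$ for all $x<y$. In general this problem is PSPACE-hard, by Theorem 4(b). For uniform transit times, $h$ has a simple form away from the two ends. Let $I=\{n+1,\dots,T-n\}$.

**Lemma 7.** *If all transit times are 1, there are an integer $\alpha$ and a convex function $g$, affine on $[n+1,\infty)$, such that $h(x,y)=\alpha x+g(y-x)$ for all $x,y\in I$.*

*Proof.* Give the terminals $s,v^-,v^+,t$ the prices $0,x,y,T+1$. The dual of (8) chooses a static flow that is conserved at all other nodes. It maximizes the sum of price times net inflow over the terminals, minus the total flow on all arcs.

A simple residual path has at most $n$ arcs. For $x,y\in I$, augmenting along such a path is therefore profitable if it leads from $s$ to another terminal, or from another terminal to $t$. By flow decomposition, every optimal flow has both the largest possible net outflow $\varphi_s$ from $s$ and the largest possible net inflow $\varphi_t$ into $t$.

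Restrict the dual to flows with these two values, and put $\alpha=\varphi_s-\varphi_t$. If $\varphi_+$ is the outflow from $v^+$, then the inflow into $v^-$ is $\varphi_++\alpha$. The objective becomes $\alpha x-(y-x)\varphi_+$ plus terms that do not involve $x$ or $y$. This gives the stated form with $g$ convex.

If $y-x>n$, residual paths from $v^-$ to $v^+$ are profitable as well. Then every optimal flow has the smallest $\varphi_+$ among the restricted flows, so $g$ has constant slope. □

**Theorem 6.** *In the trivial energy model, the optimal value of 1-ECDF with one finite battery can be computed in polynomial time.*

*Proof.* By Theorems 3 and 5, it suffices to solve the shortest path problem for a given $D$. If $T\le4n+4$, that problem has polynomial size. Otherwise we obtain $\alpha$ and $g(1),\dots,g(n+2)$ by evaluating $h$.

Only $O(n)$ points lie outside $I$, and a path visits $I$ in at most one consecutive stretch. So it suffices to find, for given $a\le n$ and $b>T-n$, the length of a shortest $a$-$b$-path whose inner points all lie in $I$. Let $L(J)$ be this length for exactly $J$ inner points.

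For $x\le x'$ and $y\le y'$ we have
$$h(x,y)+h(x',y')\le h(x,y')+h(x',y).$$
To see this, take the componentwise minimum and maximum of minimizers for the right-hand side. For arc lengths with this Monge property, the length of a shortest path with a prescribed number of arcs is convex in that number [1]. So binary search minimizes $L$, provided that we can evaluate it.

Fix $J\geq 1$ and inner points $x_1<\dots<x_J$. Consider the gaps
$$d_0=x_1-n-1\ge0,\qquad d_j=x_{j+1}-x_j\ge1\quad(0<j<J),\qquad d_J=T-n-x_J\ge0,$$
whose sum is $|I|-1$. By Lemma 7, the length of the path is
$$h(a,x_1)+\alpha(J-1)x_1+\sum_{j=1}^{J-1}\big(g(d_j)+\alpha(J-1-j)d_j\big)+h(x_J,b)-(J+1)D .$$
This is a separable convex function of the gaps. It is minimized by starting from their lower bounds and choosing the $|I|-J$ cheapest unit increments.

The increments of $d_0$ and of $d_J$ have costs that form two nondecreasing sequences, whose terms and partial sums we obtain from $h$. Raising another gap $d_j$ from $d$ to $d+1$ costs $g(d+1)-g(d)+\alpha(J-1-j)$. For fixed $d$, these costs form an arithmetic progression in $j$, and all $d\ge n+1$ give the same progression.

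Hence we can count and sum the increment costs below any threshold in polynomial time. All these costs are integers of polynomial length, so binary search on the threshold gives $L(J)$. □

## 6 Extensions

**Minimum-cost flows over time:** The networks of Theorem 4 also show that very little cost, or very little transit time, makes the classical problem hard.

**Corollary 2.** *Computing the minimum cost of an $s$-$t$-flow over time with given value and horizon is PSPACE-hard under polynomial-time Turing reductions. This holds for acyclic networks, with or without waiting, in each of the following cases:*

*(a) one arc has transit time 1 and all other arcs have transit time 0;*

*(b) one arc has cost 1 and all other arcs have cost 0.*

*Proof.* Orient the networks of Theorem 4 from $s$ to $t$. For (a), make each link a single arc of cost $2W-w_e$, let only $e^*$ have transit time 1, and put $T=N-1$ and $R=2W$. For (b), take the network of Theorem 4(b), charge cost 1 on one arc of link $e^*$, and put $R=N$.

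In both cases, the optimum of CHAIN is the maximum over all feasible $D$ of $RD$ minus the minimum cost of value $D$. This function is concave and has an integer maximizer, so binary search finds it. Waiting does not change the minimum cost [7]. □

## 7 Conclusion and Open Problems

Exact optimization of energy-constrained dynamic flows is PSPACE-complete, and uniform transit times do not help. Neither does allowing only one finite battery. The approximation schemes of [5] thus cannot be replaced by exact polynomial algorithms unless P = PSPACE.

Two questions remain. Our reduction for 1-ECDF uses many batteries, while Theorem 6 handles one. We do not know whether 1-ECDF is polynomial for every fixed number of batteries. Also, our reductions make several oracle calls, and it would be interesting to know whether the two problems of Theorem 4 are complete under many-one reductions.
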